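# ROBUST RLHF FROM TOKENS TO RESPONSES: THE SAMPLE COST OF AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for distributionally robust RLHF are usually proved for a single log-linear softmax, while a language model generates $T$ tokens and may be tuned in every layer. We determine how token-level capacity translates into response-level sample complexity for an arbitrary policy class. Suppose the class has token-level entropy $\mathcal E(u)$ at Hellinger scale $u$ and lies in a KL trust region of size $\kappa\le\infty$. Then the statistical regret from $n$ prompts is $\tilde O(\sqrt{\mathfrak C/n})$, where
$$\mathfrak C=\sup_u\ \min\{\kappa,Tu^2\}\,\mathcal E(u).$$
This dependence is optimal up to logarithms for every entropy profile. In particular, a token-level Rademacher bound of order $n^{-1/2}$, for any architecture, extends to whole responses at a cost linear in $T$. For classes of finite pseudo-dimension, the KL budget replaces the response length. For last-layer tuning we also obtain the exact rate, which is bounded independently of width and vocabulary size.

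## 1 INTRODUCTION

Reinforcement learning from human feedback (RLHF) adapts a large language model (LLM) in three steps (Ouyang et al., 2022).

*1st Step: Reference Policy.* A next-token predictor $\pi_0$ is trained on text.

*2nd Step: Reward Model.* A reward $\hat r(s,a)$ for response $a$ to context $s$ is fitted to pairwise comparisons.

*3rd Step: Policy Optimization.* A policy is chosen from a class $\Pi$ to score well on $n$ training contexts while staying near $\pi_0$. It generates one token at a time:
$$\pi^s(a)=\prod_{t=1}^T\pi(a_t\mid x_t),\qquad x_t=(s,a_1,\dots,a_{t-1}).\tag{1}$$

Anonymous (2026) makes the third step robust to distribution shift and proves $O(n^{-1/2})$ regret for two algorithms, CoRAL and JoRAL. Those proofs cover one token from a frozen backbone. The authors point out that (1) is not log-linear, and they leave guarantees for sequence generation and full-model fine-tuning open. This raises three questions.

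First, what does generation cost? Token errors accumulate, so each conditional must be resolved to accuracy $1/\sqrt T$. Also, a vocabulary of size $D$ gives about $D^T$ prefixes per context. For a norm-bounded model, each effect contributes a factor $T$ to the standard covering argument.

Second, does the answer depend on the architecture? Full fine-tuning has no log-linear structure to exploit.

Third, does staying near $\pi_0$ reduce the number of contexts needed?

**Our contributions.** One bound answers all three questions (Theorem 1). Its main message is that *the two costs of generation do not multiply*. Once a policy is known to token-level accuracy $u$, a rollout from it reveals only about $\min\{\kappa,Tu^2\}$ further nats. So the fine scales, where the class is rich, involve little branching.

We derive a regret bound for robust alignment that accounts for generation, reward estimation and Monte Carlo completions (Theorem 2). We prove a matching lower bound at every scale (Theorem 3). A separate argument gives the exact rate for the last layer (Theorem 4). The resulting complexities are as follows.

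| Token-level assumption | Covering the whole prefix tree | This paper |
|---|---|---|
| Logits with Rademacher complexity $A/\sqrt M$, $A\ge1$ | $A^2T^2$ or more | $\tilde\Theta(A^2T)$ |
| Pseudo-dimension $d$ | $\tilde O(dT)$ | $\tilde\Theta(d\min\{\kappa,T\})$ |

For a last layer with $d$ parameters, update norm $B$ and feature norm $U$, the complexity is $d\log(1+B^2U^2T/d)$.

### 1.1 Related works

The closest work is Anonymous (2026). Like Xu et al. (2025) and Mandal et al. (2025), it analyzes log-linear policies. Two other lines of work are relevant.

**Generalization in post-training.** Tang et al. (2026) give PAC-Bayes bounds for distributions over parameters, and Zhu et al. (2026) give compression bounds. Li et al. (2026) obtain dimension-free bounds for Boltzmann policies under feature coverage. We instead bound an entire autoregressive class in terms of its next-token capacity.

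**Dependence on the horizon.** Covering the tree of histories goes back to Kearns et al. (1999). Joshi et al. (2025) show that iterating a deterministic next-token rule can multiply its VC dimension by $T$, and by no more up to logarithms. This corresponds to the case $u=1$, $\kappa=\infty$ of our formula. Foster et al. (2024) obtain horizon-free bounds for imitation, where trajectories of the target policy are observed.

Our proof adapts the idea of revealing random coordinates from Haussler (1995). It also uses double sampling (Blumer et al., 1989) and chained mutual information (Asadi et al., 2018). The new step is to encode each batch of rollouts using the predictor learned from the previous batch. For Theorem 4, we follow Nakakita (2024) in combining PAC-Bayes with a Laplacian remainder, and we apply PAC-Bayes to that remainder at every noise level.

## 2 DISTRIBUTIONALLY ROBUST ALIGNMENT

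Contexts form a countable set. Responses lie in $[D]^T$ with $D\ge2$, and shorter responses are padded. A policy assigns a distribution $\pi(x)$ on $[D]$ to each prefix $x$. The Hellinger distance is given by $d_H^2(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2$.

**Definition 1 (Token-level entropy).** Let $N$ be the least number with the following property. For every set of at most $M$ prefixes, there are $N$ members of $\Pi$ such that each $\pi\in\Pi$ is within Hellinger distance $u$ of one of them on all these prefixes. Put $\mathcal E(u,M)=1+\log N$.

This is an ordinary supervised-learning quantity. It refers to fixed sets of prefixes and does not involve generation.

**Assumption 1 (Trust region).** For some $\kappa\in[1,\infty]$, all $\pi\in\Pi$ and all $s$,
$$\mathbb E_{a\sim\pi^s}\log^2\frac{\pi^s(a)}{\pi_0^s(a)}\le\kappa^2.$$

The value $\kappa=\infty$ is allowed and imposes nothing. The assumption implies $K_\pi(s):=D_{\rm KL}(\pi^s\|\pi_0^s)\le\kappa$. Our complexity measure is
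$$\mathfrak C_n=\sup_{(nT)^{-1/2}\le u\le1}\ \min\{\kappa,Tu^2\}\;\mathcal E(u,4n^3T).\tag{2}$$

**Example 1 (Any architecture with a token-level bound).** Let $\pi(x)=\operatorname{softmax}f(x,\cdot)$ with $|f|\le R$. Suppose the scalar logits $f$ have Rademacher complexity at most $A/\sqrt M$ on any $M$ prefix–token pairs, for all $M$. Their fat-shattering dimension at scale $u$ is then at most $A^2/u^2$.

The uniform covering bound of Alon et al. (1997) says that the log covering number on $M'$ points at radius $u$ is at most $C(1+\mathrm{fat}_{u/4})\log^2(2+M'R/u)$. Hence
$$\mathcal E(u,M)\le C(1+A^2/u^2)\log^2(2+MDR/u),\qquad \mathfrak C_n=\tilde O\big((1+A^2)T\big).$$
Covering bounds of this shape are known for norm-bounded transformers with all layers trainable (Edelman et al., 2022).

**Example 2 (No bound on the weights).** Suppose the maps $(x,a)\mapsto\pi(a\mid x)$ have pseudo-dimension $d\ge1$. Round the probabilities to multiples of $u^2/D$ and apply Sauer's lemma. This gives $\mathcal E(u,M)\le Cd\log(MD/u)$, so $\mathfrak C_n=\tilde O(d\min\{\kappa,T\})$.

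**Example 3 (Frozen backbone).** Let $\pi(x)=\operatorname{softmax}(WH(x))$, where $H(x)\in\mathbb R^h$ is fixed, $\|H(x)\|\le U$ and $\|W-W_0\|_F\le B$. There are $d=Dh$ parameters.

### 2.1 Distributionally robust alignment formulation

Let $r(s,a)\in[0,1]$ be any reward on complete responses, and let $X_\pi(s)=\mathbb E_{a\sim\pi^s}r(s,a)$. For $\delta,\beta\ge0$, we use the objective of Anonymous (2026):
$$\mathcal V(\pi)=\inf_{D_{\rm KL}(Q_S\|P_S)\le\delta}\mathbb E_{Q_S}X_\pi-\beta\,\mathbb E_{P_S}K_\pi .$$
Terms multiplied by $\beta$ are omitted when $\beta=0$, and we require $\kappa<\infty$ when $\beta>0$. Define $\operatorname{Regret}(\pi)=\sup_{\pi'\in\Pi}\mathcal V(\pi')-\mathcal V(\pi)$.

**Lemma 1 (Strong duality; Hu & Hong, 2013).** *For bounded $X$,*
$$\inf_{D_{\rm KL}(Q\|P)\le\delta}\mathbb E_QX=\sup_{\alpha>0}\big\{-\alpha\log\mathbb E_Pe^{-X/\alpha}-\alpha\delta\big\}.$$

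**Remark 1.** Taking $r$ to be the rescaled Bradley–Terry reward gives CoRAL. Taking $r(s,a)$ to be the probability that $a$ beats a response from $\pi_0$ gives the dual objective optimized by JoRAL. That objective reweights contexts only, and we make no claim about an adversary who also changes preferences.

## 3 ROBUST ALIGNMENT ALGORITHM

### 3.1 Reward model estimation

We allow any estimate $\hat r$ with values in $[0,1]$, possibly fitted on the same data. It enters only through $\|\hat r-r\|_\infty$. For a linear Bradley–Terry model, this is controlled by the maximum likelihood bound of Zhu et al. (2023), with the same coverage factor as in Anonymous (2026).

### 3.2 Distributionally robust alignment

Let $\hat X^m_\pi(s)$ be the average of $\hat r$ over $m$ fresh completions from $\pi^s$. Given i.i.d. contexts $s_1,\dots,s_n\sim P_S$ and a floor $\underline\alpha>0$, put
$$\hat{\mathcal V}(\pi)=\sup_{\alpha\ge\underline\alpha}\Big\{-\alpha\log\frac1n\sum_i\mathbb E\,e^{-\hat X^m_\pi(s_i)/\alpha}-\alpha\delta\Big\}-\frac\beta n\sum_iK_\pi(s_i).\tag{3}$$
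The inner expectation is over the completions, which are redrawn at each training step. The algorithm returns any $\hat\pi\in\Pi$ that maximizes (3) to within $\varepsilon_{\rm opt}$.

### 3.3 Theoretical results

Write $L=\log(2nTD)$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. The proofs are in Appendices C–F.

**Theorem 1 (From tokens to responses).** *Suppose $K_\pi(s)\le\kappa$ for all $\pi\in\Pi$ and all $s$. Fix contexts $s_1,\dots,s_n$. Let $\Phi_i$ be a real function on $\{\pi^{s_i}:\pi\in\Pi\}$ that is $1$-Lipschitz in $d_H$. Then*
$$\mathbb E_\sigma\sup_{\pi\in\Pi}\frac1n\sum_{i=1}^n\sigma_i\Phi_i(\pi^{s_i})\le CL^4\sqrt{\frac{\mathfrak C_n}{n}}.$$

**Theorem 2 (Sample complexity of robust alignment).** *Under Assumption 1,*
$$\mathbb E\operatorname{Regret}(\hat\pi)\le C\big(e^{1/\underline\alpha}+\beta\kappa\big)L^4\sqrt{\frac{\mathfrak C_n}{n}}+\xi,$$
*where*
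$$\xi=2\,\mathbb E\|\hat r-r\|_\infty+\frac1{8m\underline\alpha}+\varepsilon_{\rm opt}+\underline\alpha\delta .$$
*The term $\underline\alpha\delta$ can be dropped if an optimal policy has a dual maximizer at least $\underline\alpha$.*

Anonymous (2026) assumes such a lower bound on the dual maximizer. Without it, one can take $\underline\alpha$ of order $\varepsilon/\delta$ for target accuracy $\varepsilon$.

In the lower bounds, a *learner* knows $r$ exactly, observes $n$ contexts and returns a member of $\Pi$. Its *risk* is its largest expected regret over $P_S$.

**Theorem 3 (Optimality at every scale).** *Fix $T\ge1$, $\kappa\in[1,\infty]$, $u\in(0,1]$ and an integer $d\ge1$. Put $\lambda=\min\{\kappa,Tu^2\}$. There are a reward and a class with $D=2$ that satisfies Assumption 1 and*
$$\mathcal E(u',M)\le1+d\log(M+1)\,\mathbf 1\{u'<u\}\qquad\text{for all }u',M,$$
*such that the following hold for every learner.*

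*(i) If $\delta=\beta=0$ and $n\ge d\max\{1,\lambda\}$, its risk is at least $c\sqrt{d\lambda/(n\log 2T)}$.*

*(ii) If $\lambda\ge1$, $\beta\le c/\lambda$ and $n\le c\,d\lambda/\log 2T$, its risk is at least $c$, for every $\delta\ge0$.*

Given a nonincreasing entropy profile, apply Theorem 3 at a scale $u$ that nearly maximizes (2), with $d$ the integer part of the profile there. The resulting class obeys the profile up to a logarithm. So no general bound in terms of the profile, $\kappa$ and $T$ can improve on $\mathfrak C_n$ by more than logarithmic factors.

**Theorem 4 (Exact rate for the last layer).** *In Example 3, let $\Lambda=B^2U^2T\ge1$, $\beta=0$ and*
$$\mathfrak C_{\rm last}=d\log(1+\Lambda/d).$$
*Then $\mathbb E\operatorname{Regret}(\hat\pi)\le Ce^{1/\underline\alpha}\sqrt{\mathfrak C_{\rm last}/n}+\xi$.*

*Conversely, let $D=2$ and $B^2U^2\le d$. For some backbone and reward, every learner has risk at least $c\min\{1,\sqrt{\mathfrak C_{\rm last}/n}\}$ when $\delta=0$. For every $\delta\ge0$, its risk is at least $c$ if $n\le c\,\mathfrak C_{\rm last}$.*

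Since $\mathfrak C_{\rm last}\le B^2U^2T$, the number of contexts needed does not grow with width or vocabulary. Already at $T=1$, this removes the factor $\sqrt d$ from the policy term in Anonymous (2026). The converse also shows that the factor $T$ in Example 1 is necessary.

## A NOTATIONS

The letters $c,C$ denote positive absolute constants, and $I$ denotes mutual information. We use
$$d_H^2\le{\rm TV}\le\sqrt2\,d_H,\qquad 2d_H^2\le D_{\rm KL}.$$
If two logit vectors differ by at most $u$ in each coordinate, Hoeffding's lemma gives $D_{\rm KL}\le u^2/2$, and so $d_H\le u/2$. Thus a logit cover of radius $u$ yields a cover of radius $u$ in Definition 1.

For a family of functions $f_\pi$ on contexts, put
$$\mathcal R_n(f)=\sup_{s_1,\dots,s_n}\mathbb E_\sigma\sup_{\pi\in\Pi}\frac1n\sum_i\sigma_if_\pi(s_i).$$

## B CONCLUSION

Up to logarithms, (2) is the worst-case statistical price of autoregression, whatever the architecture. The results are statistical and do not show that PPO makes $\varepsilon_{\rm opt}$ small. The lower bounds concern learners that return a member of $\Pi$. We do not claim that the factors $e^{1/\underline\alpha}$, $\beta\kappa$ and $L^4$ are optimal.

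## C PROOF OF THEOREM 1

Each $\Phi_i$ varies by at most $1$, so we may assume $\mathfrak C:=\mathfrak C_n\le n$. Write $\mathcal E(u)=\mathcal E(u,4n^3T)$. Fix $\varepsilon\in[n^{-1/2},1]$ and put
$$\eta=\varepsilon/\sqrt T,\qquad b=\kappa/\varepsilon^2\ge1.$$
By (2),
$$\min\{b,Tu^2\}\,\mathcal E(u)\le\mathfrak C/\varepsilon^2\quad(\eta\le u\le1),\qquad\qquad\mathcal E(\eta)\le\mathfrak C/\varepsilon^2.\tag{4}$$

We first cut off rare paths on which $\pi$ moves far from $\pi_0$. Along a response, let $\tau$ be the first $t$ with
$$\sum_{j\le t}d_H^2(\pi(x_j),\pi_0(x_j))>b,$$
and let $\tau=T+1$ if there is none. The event $\{\tau\le t\}$ is determined by $x_t$. Let $\tilde\pi$ follow $\pi$ at steps $t<\tau$ and $\pi_0$ afterwards.

The two policies can be coupled to agree until step $\tau$. By Markov's inequality and the chain rule for KL,
$$d_H^2(\pi^s,\tilde\pi^s)\le\mathbb P(\tau\le T)\le\varepsilon^2.\tag{5}$$
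If $\kappa=\infty$, then $\tilde\pi=\pi$ and (5) is immediate.

For another policy $g$, define its error on a rollout by
$$\operatorname{err}_g(s,a)=\max_{t\le T}d_H(\pi(x_t),g(x_t)).$$

### C.1 A good predictor makes rollouts cheap to encode

**Lemma 2.** *For each policy $g$ there are response distributions $Q_g^s$, not depending on $\pi$, such that for all $\pi\in\Pi$ and all $s$,*
$$D_{\rm KL}(\tilde\pi^s\|Q^s_g)\le CL\Big(\varepsilon^2+\mathbb E_{\tilde\pi^s}\min\{b,T\operatorname{err}_g^2\}\Big).$$

*Proof.* Put $\nu=1/(2n)$. For a token distribution $q$, let $\bar q=(1-\nu/T)q+(\nu/T)\,\mathrm{Unif}[D]$. Then $p/\bar q\le e^L$ for every distribution $p$.

For $0\le y\le e^L$ we have $y\log y-y+1\le CL(\sqrt y-1)^2$. Together with convexity of $d_H^2$, this gives
$$D_{\rm KL}(p\|\bar q)\le CL\big(d_H^2(p,q)+\nu/T\big).\tag{6}$$

Define $Q_g^s$ as follows. Draw a time from the weights $w_{T+1}=1-\nu$ and $w_t=\nu/T$ for $t\le T$. Generate from $\bar g$ before that time, and from $\bar\pi_0$ from that time on.

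Let $\tau'$ be the first $t$ with $\sum_{j\le t}d_H^2(\pi(x_j),g(x_j))>b$, or $T+1$ if there is none. Put $\rho=\min\{\tau,\tau'\}$. For each response $a$, bound $Q^s_g(a)$ below by the mixture component with switching time $\rho(a)$. Since $\{t<\rho\}$ is determined by $x_t$,
$$D_{\rm KL}(\tilde\pi^s\|Q_g^s)\le\mathbb E_{\tilde\pi^s}\Big[\log\frac1{w_\rho}+\sum_{t<\rho}D_{\rm KL}(\pi(x_t)\|\bar g(x_t))+\sum_{t\ge\rho}D_{\rm KL}(\tilde\pi(x_t)\|\bar\pi_0(x_t))\Big].$$

Write $Y=\min\{b,T\operatorname{err}_g^2\}$, and note that $Y=b$ whenever $\tau'\le T$. We bound the three terms in turn.

- By (5) and $b\ge1$, the first term has expectation at most $2\nu+L\,\mathbb P(\rho\le T)\le\varepsilon^2+L(\varepsilon^2+\mathbb EY)$.
- In the first sum, the corresponding squared Hellinger distances total at most $Y$.
- In the second sum, they vanish unless $\tau'\le t<\tau$. They total at most $b$ if $\tau'\le T$ and zero otherwise, hence at most $Y$.

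Applying (6) to both sums completes the proof. ∎

### C.2 A batch of rollouts yields a good predictor

**Lemma 3.** *Fix $\pi\in\Pi$ and a distribution $\mu$ on rollouts. Draw $N\le2n^3$ independent rollouts from $\mu$. Let $g\in\Pi$ depend on them and satisfy $\operatorname{err}_g\le\eta$ on each. Then*
$$\mathbb E\,\mathbb E_\mu\min\{b,T\operatorname{err}_g^2\}\le9\varepsilon^2+\frac{CL\mathfrak C}{\varepsilon^2N}.$$

*Proof.* Fix $u\in[\eta,1]$ and $y\ge8/N$, and draw a second sample of size $N$. Suppose $\mu(\operatorname{err}_g>3u)>y$. By Chebyshev's inequality, with probability at least $1/2$ the second sample contains at least $Ny/2$ rollouts with $\operatorname{err}_g>3u$.

Take a $u$-cover on the at most $2NT$ prefixes of both samples. In the event just described, some member $g'$ of the cover has $\operatorname{err}_{g'}\le2u$ on the whole first sample and $\operatorname{err}_{g'}>2u$ on at least $Ny/2$ rollouts of the second.

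Swap corresponding rollouts of the two samples independently with probability $1/2$. This preserves their joint law and the set of prefixes. For a fixed $g'$, the pattern above has probability at most $2^{-Ny/2}$. Hence
$$\mathbb P\big(\mu(\operatorname{err}_g>3u)>y\big)\le2e^{\mathcal E(u)}2^{-Ny/2}.$$
Integrating over $y$ gives $\mathbb E\,\mu(\operatorname{err}_g>3u)\le C\mathcal E(u)/N$.

Finally, summing over the at most $CL$ scales $u=2^j\eta\le1$ with $j\ge0$,
$$\min\{b,T\operatorname{err}_g^2\}\le9T\eta^2+\sum_u\min\{b,36Tu^2\}\,\mathbf 1\{\operatorname{err}_g>3u\}.$$
Take expectations and use (4). ∎

### C.3 Alternating the two steps

Doubling the batch size halves the main cost of encoding one rollout. Every stage of the next construction therefore costs about the same amount of information.

**Lemma 4.** *Let $\pi$ be a random member of $\Pi$ with finite support. There are a finitely valued random variable $Z$, and response distributions $Q^{s_i}$ determined by $Z$, such that*
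$$I(\pi;Z)\le\frac{CL^3\mathfrak C}{\varepsilon^2},\qquad\mathbb E\,\frac1n\sum_id_H^2(\pi^{s_i},Q^{s_i})\le CL^2\varepsilon^2.$$

*Proof.* Let $J$ be the least integer with $2^J\ge\mathfrak C/\varepsilon^4$. Since $1\le\mathfrak C\le n$, we have $2^J\le2\mathfrak C/\varepsilon^4\le2n^3$ and $1\le J+1\le CL$.

Let $\mu_\pi$ draw $i$ uniformly from $[n]$ and then $a\sim\tilde\pi^{s_i}$. Fix in advance a minimal ordered $\eta$-cover for each set of at most $4n^3T$ prefixes. Put $g_{-1}=\pi_0$. For $k=0,\dots,J$:

1. Draw a fresh batch $\mathcal B_k$ of $2^k$ independent rollouts from $\mu_\pi$.
2. In the cover for the prefixes of $\mathcal B_k$, let $g_k$ be the first member within $\eta$ of $\pi$ on all of them.

Let $Z=(\mathcal B_0,g_0,\dots,\mathcal B_J,g_J)$ and
$$e_k=\mathbb E\,\frac1n\sum_iD_{\rm KL}(\tilde\pi^{s_i}\|Q_{g_k}^{s_i}).$$
Lemmas 2 and 3, applied conditionally on $\pi$, give
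$$e_k\le CL\varepsilon^2+\frac{CL^2\mathfrak C}{\varepsilon^22^k}.\tag{7}$$
This also holds for $k=-1$, by Lemma 2 and the case $u=1$ of (4).

Conditional mutual information is at most the expected KL divergence to any distribution determined by the conditioning variables. For $\mathcal B_k$, use the product distribution that draws $i$ uniformly and then $a\sim Q^{s_i}_{g_{k-1}}$. This gives
$$I(\pi;\mathcal B_k\mid\text{earlier stages})\le2^ke_{k-1}.$$
Given $\mathcal B_k$, the policy $g_k$ has entropy at most $\mathcal E(\eta)$. By the chain rule, (4) and (7),
$$I(\pi;Z)\le\sum_{k=0}^J\big(2^ke_{k-1}+\mathcal E(\eta)\big)\le CL\,2^J\varepsilon^2+\frac{C(J+1)L^2\mathfrak C}{\varepsilon^2}\le\frac{CL^3\mathfrak C}{\varepsilon^2}.$$

Take $Q=Q_{g_J}$. By (5) and the triangle inequality, the mean squared Hellinger error is at most $2\varepsilon^2+e_J\le CL^2\varepsilon^2$. ∎

### C.4 Chaining

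*Proof of Theorem 1.* Let $\pi$ be any $\Pi$-valued function of $\sigma$, and put $F_i=\Phi_i(\pi^{s_i})$. For random vectors, write $\langle V,V'\rangle=\frac1n\sum_i\mathbb EV_iV_i'$, with associated norm $\|\cdot\|$. It suffices to bound $\langle\sigma,F\rangle$.

Let $\varepsilon_j=2^{-j}$ for $0\le j\le j_*=\lfloor\log_2\sqrt n\rfloor$. Generate $Z_j$ from $\pi$ by Lemma 4 at accuracy $\varepsilon_j$, using independent randomness for each $j$. Put $F^j=\mathbb E[F\mid Z_{\le j}]$ and $F^{-1}=\mathbb EF$.

Let $\pi'$ be a conditionally independent copy of $\pi$ given $Z_j$. By the Lipschitz property and the triangle inequality,
$$\mathbb E\operatorname{Var}(F_i\mid Z_j)\le\tfrac12\,\mathbb E\,d_H^2(\pi^{s_i},\pi'^{s_i})\le2\,\mathbb E\,d_H^2(\pi^{s_i},Q^{s_i}).$$
Hence $\|F-F^j\|\le CL\varepsilon_j$. Also $\|F-F^{-1}\|\le1$, so $\|F^j-F^{j-1}\|\le CL\varepsilon_j$ for all $j\ge0$.

The $Z_l$ are conditionally independent given $\pi$, so
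$$I(\sigma;Z_{\le j})\le\sum_{l\le j}I(\pi;Z_l)\le CL^3\mathfrak C/\varepsilon_j^2.$$
Pinsker's inequality and independence of the signs then give
$$\big\|\mathbb E[\sigma\mid Z_{\le j}]\big\|^2\le\frac2n\sum_iI(\sigma_i;Z_{\le j})\le\frac2nI(\sigma;Z_{\le j})\le\frac{CL^3\mathfrak C}{n\varepsilon_j^2}.$$

Since $\langle\sigma,F^{-1}\rangle=0$, Cauchy–Schwarz yields
$$\langle\sigma,F\rangle=\langle\sigma,F-F^{j_*}\rangle+\sum_{j=0}^{j_*}\big\langle\mathbb E[\sigma\mid Z_{\le j}],F^j-F^{j-1}\big\rangle\le\frac{CL}{\sqrt n}+C(j_*+1)L^{5/2}\sqrt{\frac{\mathfrak C}n}.$$
As $j_*+1\le CL$ and $\mathfrak C\ge1$, the theorem follows. ∎

## D PROOF OF THEOREM 2

Let $\mathcal V_0$ be $\mathcal V$ with the dual variable in Lemma 1 restricted to $\alpha\ge\underline\alpha$. The map $\alpha\mapsto-\alpha\log\mathbb Ee^{-X/\alpha}$ is nondecreasing, so
$$0\le\mathcal V-\mathcal V_0\le\underline\alpha\delta.$$
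The gap is zero at any policy with a dual maximizer at least $\underline\alpha$.

Let $\mathcal V_n$ be $\mathcal V_0$ with $P=P_S$ replaced by the empirical distribution $P_n$. Replacing $r$ by $\hat r$ changes $\mathcal V_n$ by at most $\|\hat r-r\|_\infty$. Writing $\hat X_\pi=\mathbb E\hat X^m_\pi$, Jensen's inequality and Hoeffding's lemma give
$$e^{-\hat X_\pi/\alpha}\le\mathbb Ee^{-\hat X^m_\pi/\alpha}\le e^{-\hat X_\pi/\alpha+1/(8m\alpha^2)}.$$
Thus using $m$ completions lowers the objective by at most $1/(8m\underline\alpha)$ and never raises it. Consequently,
$$\mathbb E\operatorname{Regret}(\hat\pi)\le2\,\mathbb E\sup_\pi|\mathcal V_0(\pi)-\mathcal V_n(\pi)|+\xi.$$

Put $Y_\pi=1-X_\pi\in[0,1]$. The logarithm is $1$-Lipschitz on $[1,\infty)$, so for all $\alpha\ge\underline\alpha$,
$$\alpha\big|\log P_ne^{Y_\pi/\alpha}-\log Pe^{Y_\pi/\alpha}\big|\le\sum_{k\ge1}\frac{|(P_n-P)Y_\pi^k|}{k!\,\underline\alpha^{k-1}}.$$
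For a family $f$ with values in $[0,R]$, subtracting one fixed member and symmetrizing gives
$$\mathbb E\sup_\pi|(P_n-P)f_\pi|\le4\mathcal R_n(f)+R/\sqrt n.$$
By contraction, $\mathcal R_n(Y^k)\le k\mathcal R_n(X)$. Summing the series,
$$\mathbb E\operatorname{Regret}(\hat\pi)\le2e^{1/\underline\alpha}\big(4\mathcal R_n(X)+n^{-1/2}\big)+2\beta\big(4\mathcal R_n(K)+\kappa n^{-1/2}\big)+\xi.\tag{8}$$

It remains to check that both functionals are Lipschitz in $d_H$. The value $X_\pi(s)$ is $\sqrt2$-Lipschitz because $r\in[0,1]$.

For the KL term, put $y=\sqrt{\pi^s/\pi_0^s}$, so that $K_\pi(s)=\mathbb E_{\pi_0^s}[2y^2\log y]$. The derivative of $2y^2\log y$ is at most $C\omega(y)$ in absolute value, where $\omega(y)=1+y+y\log_+y$ is increasing. Assumption 1 gives $\|\omega(y)\|_{L^2(\pi_0^s)}\le3\kappa$. By Cauchy–Schwarz,
$$|K_\pi(s)-K_{\pi'}(s)|\le C\,\mathbb E_{\pi_0^s}\big[|y-y'|(\omega(y)+\omega(y'))\big]\le C\kappa\,d_H(\pi^s,\pi'^s).$$
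Applying Theorem 1 to both Rademacher terms in (8) proves the theorem. ∎

## E PROOF OF THEOREM 3

Say that $\Pi$ *shatters $k$ prompts with margin $\gamma$* if there are tests $\phi_i:[D]^T\to[-1,1]$, for $i\in[k]$, with the following property. For every $v\in\{\pm1\}^k$, some $\pi\in\Pi$ satisfies $v_iy_i(\pi)\ge\gamma$ for all $i$, where $y_i(\pi)=\mathbb E_{\pi^i}\phi_i$.

Given such a class, take contexts $(i,z)$ with $z=\pm1$, let the policies ignore $z$, and set $r((i,z),a)=(1+z\phi_i(a))/2$.

**Lemma 5.** *Suppose also that $|y_i(\pi)|\le\Gamma$ and $K_\pi\le K_{\max}$ throughout $\Pi$. Then every learner has risk at least*

*(i) $\dfrac{\gamma^2}{10\Gamma}\sqrt{k/n}$, if $\delta=\beta=0$ and $n\ge k$;*

*(ii) $\dfrac\gamma2-\dfrac n{2k}-\beta K_{\max}$, for all $\delta,\beta\ge0$.*

*Proof.* Draw $v$ uniformly, and let $P_S(i,z)=(1+\zeta zv_i)/(2k)$. The nominal reward of $\pi$ is
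$$\frac12+\frac\zeta{2k}\sum_iv_iy_i(\pi).$$
Let $t$ bound the total variation between the sample laws for two vectors $v$ that differ in one coordinate. Then $\mathbb E\,v_iy_i(\hat\pi)\le\min\{1,\Gamma\}\,t$.

For (i), take $\zeta=(\gamma/\Gamma)\sqrt{k/(6n)}\le1/2$. The KL divergence per sample is $(\zeta/k)\log\frac{1+\zeta}{1-\zeta}\le3\zeta^2/k$. Pinsker's inequality gives $t\le\gamma/(2\Gamma)$. The expected regret is therefore at least $\zeta\gamma/4$, which proves (i).

For (ii), take $\zeta=1$, so that $t\le n/k$. The policy associated with $v$ has $X_\pi\ge(1+\gamma)/2$ on the whole support of $P_S$. Its robust value is thus at least $(1+\gamma)/2-\beta K_{\max}$. The learner's robust value is at most its nominal reward, whose mean is at most $1/2+n/(2k)$. ∎

We also use a fact about independent signs $a_1,\dots,a_T$ with mean $w\in[0,1]$:
$$\mathbb E\operatorname{sign}\Big(\sum_ta_t\Big)\ge\tfrac13\min\{1,w\sqrt T\}.\tag{9}$$
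The left side vanishes at $w=0$. Its derivative is a positive multiple of $(1-w^2)^{\lfloor(T-1)/2\rfloor}$, so it is increasing and concave. It equals the total variation between the laws with means $\pm w$, and so is at least $1-(1-w^2)^{T/2}$. At $w=T^{-1/2}$ this exceeds $1/3$, which proves (9).

*Proof of Theorem 3.* The policies will carry out a noisy binary search for their own parameter. Use tokens $\pm1$, let $\pi_0$ be uniform, and put
$$w=\tfrac14\sqrt{\lambda/T},\qquad\ell=\max\Big\{1,\Big\lfloor\frac\lambda{128\log2T}\Big\rfloor\Big\}.$$
Prompts are pairs $(j,l)\in[d]\times[\ell]$. Policies are indexed by $\theta\in\{0,\dots,2^\ell-1\}^d$.

Divide the response into $\ell$ blocks of length $\lfloor T/\ell\rfloor$. Decode each completed block into a bit by majority, with $+1$ standing for the bit $1$. At a prefix $x$ inside a block, let $q(x)$ be the $\ell$-bit number formed by the bits decoded so far, then a $1$, then zeros. After the last block, put $q(x)=0$. On prompt $(j,l)$, the next token under $\pi_\theta$ has mean $w$ if $\theta_j\ge q(x)$, and mean $-w$ otherwise.

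*Entropy.* Each $\theta_j$ acts as a threshold, so there are at most $(M+1)^d$ behaviors on $M$ prefixes. Any two of these token distributions are within Hellinger distance $w\le u$. This gives the stated entropy bound.

*Trust region.* The log-likelihood ratio to $\pi_0$ is a sum of $T$ independent terms, each with mean in $[0,w^2]$ and variance at most $2w^2$. Its second moment is at most $(\lambda/16)^2+\lambda/8\le\kappa^2$. Also $K_{\max}\le\lambda/16$.

*Shattering when $\ell\ge2$.* If the earlier bits were decoded correctly, the bias of the current block encodes the next bit of $\theta_j$. By Hoeffding's inequality, that block fails with probability at most $e^{-\lambda/(64\ell)}\le(2T)^{-2}$. So all bits are correct with probability at least $3/4$. Let the test for $(j,l)$ be the $l$-th decoded bit, written as a sign. This shatters $k=d\ell$ prompts with $\gamma=1/2$ and $\Gamma=1$.

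*Shattering when $\ell=1$.* Use the test $\operatorname{sign}(\sum_ta_t)$. By (9), this shatters $k=d$ prompts with $\gamma=\Gamma\ge\min\{1,\sqrt\lambda\}/12$. In this case $\lambda<256\log2T$.

In both cases,
$$\gamma/\Gamma\ge\tfrac12,\qquad k\gamma^2\ge\frac{c\,d\lambda}{\log2T},\qquad k\le d\max\{1,\lambda\}.$$
Moreover, $\gamma\ge1/12$ when $\lambda\ge1$. Lemma 5 now gives both claims. ∎

## F PROOF OF THEOREM 4

### F.1 Upper bound

By (8), it suffices to show that
$$\mathcal R_n(X)\le\tfrac32\sqrt{\mathfrak C_{\rm last}/n}.$$
Put $\theta=\operatorname{vec}(W-W_0)$ and $f_i(\theta)=X_{\pi_\theta}(s_i)-\frac12$. These functions are defined on all of $\mathbb R^d$, have bounded derivatives of every order, and satisfy $|f_i|\le\frac12$.

We first bound their Laplacians. Let $\ell_\theta(a)=\log\pi_\theta^s(a)$. Then $-\Delta\ell_\theta(a)$ is the sum over $t$ of the trace of the covariance of $H(x_t)\otimes e_{a'}$ under $a'\sim\pi_\theta(x_t)$. It therefore lies in $[0,TU^2]$. Differentiating twice,
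$$\Delta X_{\pi_\theta}(s)=\mathbb E_{\pi_\theta^s}\big[r\,\|\nabla\ell_\theta\|^2\big]-\mathbb E_{\pi_\theta^s}\big[r\,(-\Delta\ell_\theta)\big].$$
The case $r\equiv1$ shows that $\mathbb E\|\nabla\ell_\theta\|^2\le TU^2$. Both terms thus lie in $[0,TU^2]$, and $|\Delta f_i|\le TU^2$.

Let $G_ug(\theta)$ be the mean of $g$ under $\mathcal N(\theta,uI)$, and put $\chi(u)=d\log(1+B^2/(du))$. For $\|\theta\|\le B$ and the prior $\nu_u=\mathcal N(0,(u+B^2/d)I)$, direct computation gives
$$D_{\rm KL}(\mathcal N(\theta,uI)\|\nu_u)\le\chi(u)/2.$$
Let $|g_i|\le R$ and $z>0$. The Donsker–Varadhan and Jensen inequalities give
$$z\,\mathbb E\sup_{\|\theta\|\le B}\sum_i\sigma_iG_ug_i(\theta)\le\frac{\chi(u)}2+\log\int\mathbb Ee^{z\sum_i\sigma_ig_i}\,d\nu_u\le\frac{\chi(u)+z^2nR^2}2.$$
Optimizing over $z$, the smoothed functions have Rademacher average at most $R\sqrt{\chi(u)/n}$.

Now take $t=1/(TU^2)$, so that $\chi(t)=\mathfrak C_{\rm last}$. The heat equation gives
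$$f_i=G_tf_i-\frac12\int_0^tG_u\Delta f_i\,du.$$
By concavity of the logarithm, $\chi(u)\le(t/u)\chi(t)$ for $u\le t$. Applying the smoothed bound to each term,
$$\mathcal R_n(X)\le\sqrt{\frac{\mathfrak C_{\rm last}}n}\Big(\frac12+\frac{TU^2}2\int_0^t\sqrt{t/u}\,du\Big)=\frac32\sqrt{\frac{\mathfrak C_{\rm last}}n}.$$

### F.2 Lower bound

Let $D=2$, $d=2h$ and $W_0=0$. Give every prefix of a prompt in group $j$ the feature $Ue_j$. Choosing opposite rows for $W$ realizes logits $\pm z_j$ in group $j$, for any $z$ with $\sum_jz_j^2\le B^2U^2/2$. The tokens are then independent signs with mean $\tanh z_j$. Recall that $\tanh z\ge z/2$ on $[0,1]$.

If $\Lambda\le2^{10}d$, use $k=\min\{h,\lfloor\Lambda\rfloor\}$ groups with one prompt each, and take $z_j=\pm1/\sqrt{2T}$. By (9), these prompts are shattered with margin $1/9$.

If $\Lambda>2^{10}d$, put $\rho=BU/\sqrt d\le1$. All $h$ token means can be chosen freely in $[0,\rho/2]$. This interval contains $2^\ell$ points spaced $4/\sqrt T$ apart, where $\ell=\lfloor\log_2(\sqrt{\Lambda/d}/8)\rfloor$. By Chebyshev's inequality, rounding the empirical token mean recovers the chosen point with probability at least $3/4$. Give each group $\ell$ prompts, whose tests are the bits of the index of the recovered point. This shatters $k=h\ell$ prompts with margin $1/2$.

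In both cases $k\ge c\,\mathfrak C_{\rm last}$. Lemma 5(i), applied to $\min\{k,n\}$ of the prompts with $\Gamma=1$, proves the claim for $\delta=0$. Lemma 5(ii) proves the claim for general $\delta$. ∎
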